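# A LIFTING THEOREM FOR NODE-ARRIVAL STREAMS WITH WORST-CASE SIMILARITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a node-arrival stream, objects arrive one at a time and a similarity function defines the edges among them. Known algorithms for general similarity functions store a few objects and compare them with the rest. We show that, for a worst-case similarity function, every algorithm can be simulated in this way. On graphs with a known partition into $k$ independent sets, $p$ passes and $S$ words can be simulated by $O(kpS)$ neighborhood queries in $kp-1$ rounds. This holds with $O(\log n)$-bit objects when $k$ and the degree are bounded, and with $O(n^3)$-bit objects otherwise.

We give three applications, all for worst-case similarity functions. With $O(\log n)$-bit objects, approximating the correlation clustering cost within a fixed ratio $c_0>1$ and additive error $\Delta$ takes $\Omega(\min\{n,n^2/\Delta\}/p)$ words for every $p$. With the longer objects, constantly many passes save at most an exponential over uniform sampling for every parameter that is stable under a small constant fraction of edits, and two passes can achieve that saving. Also with the longer objects, the distance to $H$-freeness can be estimated within $\delta n^2$ using $\mathrm{poly}(1/\delta)$ words and constantly many passes exactly when $H$ is bipartite.

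## 1 INTRODUCTION

A similarity graph has nodes $V=[n]$, and each node $v$ carries an object $x_v\in\{0,1\}^w$. A *similarity function* decides from $(u,x_u)$ and $(v,x_v)$ whether $u\sim v$. In the node-arrival model of Liu et al. (2026), an algorithm makes $p$ passes over the pairs $(v,x_v)$, in an adversarial order that is the same in every pass. It keeps $S\ge1$ words of $w$ bits between arrivals. We let it know the similarity function, compute without limit, and read a random string for free.

The motivating problem is correlation clustering. Its optimal cost $\mathrm{OPT}$ is the fewest pairs that must be edited to obtain a disjoint union of cliques. Equivalently, it is the edit distance to having no induced three-node path $P_3$. A number $Z$ is a *$(c,\Delta)$-approximation* of $f$ if $f\le Z\le cf+\Delta$.

Anonymous (2027) showed that a constant ratio for $\mathrm{OPT}$ can be achieved with $O(n^2/\Delta)$ words in one pass and $\widetilde O(n/\sqrt\Delta)$ words in two. That paper also gave matching lower bounds in bits. Its algorithms treat objects as indivisible, whereas a general algorithm may hash, compress or combine them.

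This leaves basic questions about the model. Is storing whole objects the best use of memory? A second pass saves a square root for correlation clustering; how much can passes save in general? Which other forbidden subgraphs admit a polynomial tradeoff between space and additive error?

### 1.1 OUR CONTRIBUTIONS

We address these questions through one simulation theorem. A *neighborhood query* names a node and returns all its neighbors. In a *round*, an algorithm asks a batch of queries that depends only on earlier rounds.

Throughout, streaming algorithms succeed with probability $0.99$. A lower bound means that some similarity function forces the stated space. Table 1 lists these bounds.

**Table 1:** Lower bounds. Here $C$ and $c_0>1$ are absolute constants, and $c\ge1$ is any fixed ratio.

| Result | Problem | Passes | Approximation | Space | Object size |
|---|---|---|---|---|---|
| Anonymous (2027) | OPT | 1 | $(c,\Delta)$ | $\Omega(\min\{n,n^2/\Delta\})$ bits | $O(\log n)$ |
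| Theorem 3.1 | OPT | 1 | $(c,\Delta)$ | the same, in words | any $w\ge C\log n$ |
| Anonymous (2027) | OPT | $p$ | $(c,\Delta)$ | $\Omega(n/(p\sqrt\Delta))$ bits | $O(\log n)$ |
| Theorem 3.1 | OPT | $p$ | $(c,\Delta)$ | the same, in words | any $w\ge C\log n$ |
| Theorem 3.1 | OPT | $p$ | $(c_0,\Delta)$ | $\Omega(\min\{n,n^2/\Delta\}/p)$ words | any $w\ge C\log n$ |
| Theorem 5.1 | distance to $H$-free, $H$ not bipartite | $O(1)$ | $(c,\delta n^2)$ | $(1/\delta)^{\Omega(\log(1/\delta))}$ words | any $w\ge Cn^3$ |

**A characterization.** Consider any problem on graphs with a known partition into constantly many independent sets. Its constant-pass space and its constant-round query complexity agree up to constant factors (Theorem 2.1). This requires $w\ge Cn^3$, or only a large enough multiple of $\log n$ when degrees are bounded.

**Correlation clustering.** The square-root saving disappears at ratios near one (Theorem 3.1). For example, at $\Delta=n$, two passes achieve ratio $5+\epsilon$ with $\widetilde O(\sqrt n)$ words. Ratio $c_0$ needs $\Omega(n/p)$ words for every $p$.

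**The value of passes.** For long objects, estimating an edit distance within $\delta n^2$ using $p$ passes and $S$ words implies estimating it within $O(\delta n^2)$ from $2^{O(pS/\delta)}$ random nodes (Theorem 4.1). Thus the distances estimable with constant space and passes are exactly the distances to testable properties. The theorem covers all parameters that are stable under edits, and for this class the exponential is necessary (Theorem 4.3).

**Forbidden subgraphs.** For long objects and constantly many passes, the distance to $H$-freeness has a polynomial tradeoff exactly when $H$ is bipartite. For induced $H$-freeness with at least three nodes in $H$, we rule out a polynomial tradeoff except for $P_3$, $P_4$, $C_4$ and their complements (Theorem 5.1).

**Scope.** These results do not give lower bounds for a prescribed function such as cosine similarity. Some polynomial object size is unavoidable for dense graphs, since a function that realizes every $n$-node graph needs $w\ge(n-1)/2$.

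**Ideas behind the simulation.** We give each independent set to a player and track the inputs consistent with the messages so far. When the messages reveal a noticeable fraction of an object, we fix it and query its neighborhood. Each such query is paid for by $\Omega(w)$ bits of communication. The other objects retain so much entropy that the edges among them barely affect the next message.

The difficulty is that learning one neighborhood constrains other objects. This could force further queries and destroy the bound on rounds. We show that it almost never does.

### 1.2 RELATED WORK

Earlier node-arrival lower bounds use separate communication reductions for individual problems (Liu et al., 2026; Liu & Zhang, 2026; Anonymous, 2027). Converting query rounds into passes is standard (Fichtenberger & Peng, 2022). In the other direction, Fei et al. (2026) prove edge-stream counterparts of query lower bounds for constraint satisfaction. A simulation for all problems is impossible in edge streams, where one counter gives the exact number of edges. Our theorem is closer in purpose to the reduction of turnstile algorithms to linear sketches by Li et al. (2014).

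The proof builds on query-to-communication lifting. Blockwise density comes from Göös et al. (2016). The density-restoring partition and its potential function come from Göös et al. (2017). Chattopadhyay et al. (2021) preserve rounds by excluding inputs that would destroy the other player's density, and Lemma 2.4 follows that idea. In those theorems, each queried bit has its own known pair of input blocks. Here one object takes part in many edges, its partners are unknown, and a query returns them all.

Section 5 starts from the Behrend graphs of Alon (2002) and Alon & Shapira (2006), who proved testing lower bounds for the same patterns. Neighborhood queries can decode those graphs, so we need a nested construction.

**Notation.** Logarithms are base two. We assume $n$ exceeds an absolute constant, and $C$ denotes a sufficiently large absolute constant. A *blow-up* replaces nodes by independent sets and edges by complete bipartite graphs.

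## 2 A LIFTING THEOREM

Fix a partition of $V$ into *blocks* $V_1,\dots,V_k$, where $2\le k\le n$, and stream the blocks in this order. Call a graph *partite* if every block is independent.

**Theorem 2.1.** *Consider either of two cases.*

- *Dense case: all partite graphs, $w\ge Cn^3$, and $\theta=1/8$.*
- *Sparse case: partite graphs of maximum degree at most $d$, $w\ge Ckd^5\log n$, and $\theta=1/(32d^2)$.*

*There is a similarity function that realizes every graph in the class and has the following property. For every $p$-pass, $S$-word algorithm $\mathcal A$, there is a randomized algorithm making $O(kpS/\theta)$ neighborhood queries in expectation, in $kp-1$ rounds. On every graph $G$ in the class, its output is within total variation distance $O(1/n)$ of the output of $\mathcal A$ on uniformly random objects realizing $G$. Round $i$ queries only the block $V_j$ with $j\equiv i\pmod k$.*

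Stopping at $100$ times the expected query bound gives a worst-case bound and success probability at least $0.97$. We use this form in the applications.

Conversely, in either case, $Q$ queries in $r$ rounds can be implemented with $O(Q)$ words and $2r$ passes. One pass fetches the queried objects, and the next finds their neighbors. Each answer fits in a word.

### 2.1 THE SIMILARITY FUNCTIONS

Nodes in the same block are always dissimilar. Call the other pairs *cross pairs*.

In the sparse case, let $q\in[n^4,2n^4)$ be a power of two, and view objects as vectors in $\mathbb F_q^t$. We may assume $w=t\log q$, since ignoring fewer than $\log q$ bits changes only constants. Put $g_{uv}=\langle x_u,x_v\rangle$. A cross pair is similar when $g_{uv}=0$. Each edge $uv$ of $G$ gives a *test*, namely $g_{uv}=0$.

In the dense case, put $q=2$ and $d=n$. Independently for each cross pair, choose a uniformly random Boolean function $g_{uv}(x_u,x_v)$. The pair is similar when $g_{uv}=1$. Each cross pair gives a test, namely that $g_{uv}$ equals its adjacency bit in $G$.

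In both cases, a test $e$ has the form $g_e=b_e$. A node is in at most $d$ tests, and querying it reveals them all.

Let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For a set $F$ of tests,

$$q^{|F|}\,\mathbb 1\{x\text{ passes }F\}=\sum_{a\in\mathbb F_q^F}\chi_a(x),\qquad \chi_a(x)=\psi\Big(\sum_{e\in F}a_e(g_e(x)-b_e)\Big).\tag{1}$$

Write $T(a)$ for the set of endpoints of tests with $a_e\ne0$.

### 2.2 DENSE MEASURES

Let $\Lambda=\{0,1\}^w$. Fix sets $U_j\subseteq V_j$, and let $U$ be their union. Write $x^j$ for the objects of $U_j$.

**Definition 2.2.** *A measure $\nu$ on $\Lambda^{U_j}$ is $\gamma$-dense if $\nu\{x_J=y\}\le2^{-(1-\gamma)w|J|}$ for all $J\subseteq U_j$ and $y\in\Lambda^J$. In particular, its total mass is at most one.*

**Lemma 2.3.** *The functions $g_{uv}$ can be fixed so that the following holds. Let $\nu_1,\dots,\nu_k$ be $\theta$-dense, and let $\phi_j:\Lambda^{U_j}\to[-1,1]$. For every nonzero $a$ supported on tests inside $U$,*

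$$\Big|\int\chi_a\prod_j\phi_j\;d\nu_1\cdots d\nu_k\Big|\le\begin{cases}2^{-\theta w}&\text{in the dense case},\\ 2^{-\theta w|T(a)|}&\text{in the sparse case}.\end{cases}$$

*If the $\nu_j$ are probability measures, then for each $j$, summing over all such $a$ gives*

$$\sum_{a\ne0}\mathbb E_{x^j}\big|\mathbb E[\chi_a\mid x^j]\big|\le n^{-5}.\tag{2}$$

By (1) and (2), conditioning on the tests inside $U$ barely changes any one player's distribution. The next lemma controls what happens to the other players when some objects are fixed.

**Lemma 2.4.** *Let each $\nu_i$ be a $\gamma_i$-dense probability measure, with $\gamma_i\le\theta$. With probability at least $1-3n^{-5}$ over $x^j\sim\nu_j$, the following holds simultaneously for all $I\subseteq U_j$ and $i\ne j$. If $F_i$ is the set of tests between $I$ and $U_i$, then*

1. *$\nu_i$ passes $F_i$ with probability at least $q^{-|F_i|}/2$;*
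2. *conditioned on passing, $\nu_i$ is $(\gamma_i+\theta/(2k))$-dense.*

The proofs are in Appendices B.1 and B.2.

### 2.3 THE SIMULATION

Sample and fix the random string of $\mathcal A$. Its execution is now a protocol with $kp$ turns. In a turn, a player processes its block and announces the memory state.

The simulator maintains a set $U_j$ of *free* nodes in each block, values for all other nodes, and sets $X_j\subseteq\Lambda^{U_j}$. Initially $U_j=V_j$ and $X_j=\Lambda^{V_j}$.

**Algorithm 1** One turn of player $j$

1. Split $X_j$ into classes according to the next message.
2. Split each class as follows. While its remainder $Y$ is nonempty, take a maximal, possibly empty, set $I\subseteq U_j$ such that some $y$ satisfies
$$\mathbb P_{x\in Y}[x_I=y]\ge2^{-(1-\theta/2)w|I|}.$$
Remove $\{x\in Y:x_I=y\}$ as one part.
3. Choose a part with probability proportional to its size, and record its message. In the last turn, return the output that this message determines.
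4. Fix $x_I=y$ and remove $I$ from $U_j$. Replace $X_j$ by the chosen part, restricted to the free coordinates.
5. Query $I$. Abort if a conclusion of Lemma 2.4 fails for this $I$. Otherwise, delete from each other $X_i$ the inputs that fail $F_i$.

Appendix B.3 shows that the simulated messages have nearly the correct distribution and bounds the number of queries.

## 3 CORRELATION CLUSTERING

**Theorem 3.1.** *There is an absolute constant $c_0>1$ such that, for all $1\le\Delta\le n^2$ and $w\ge C\log n$, each statement below holds for some similarity function. A $(c,\Delta)$-approximation of $\mathrm{OPT}$ requires*

1. *$\Omega(\min\{n,n^2/\Delta\})$ words in one pass, for every $c\ge1$;*
2. *$\Omega(n/(p\sqrt\Delta))$ words in $p$ passes, for every $c\ge1$;*
3. *$\Omega(\min\{n,n^2/\Delta\}/p)$ words in $p$ passes, for $1\le c\le c_0$.*

The first two parts apply Theorem 2.1 to versions of the graphs of Anonymous (2027). They remove the gap in object size between that paper's upper and lower bounds.

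For the third part, we encode linear equations in a bounded-degree graph whose most profitable clusters are triangles. The graph has a partition into triangles when the equations are satisfiable. When they are far from satisfiable, every clustering pays a constant factor more. The proof is in Appendix B.4.

## 4 WHAT MORE PASSES CAN SAVE

A *graph parameter* is a nonnegative, isomorphism-invariant function of $n$-node graphs. It is *$(\eta,\Delta)$-stable* if editing at most $\eta n^2$ pairs changes it by at most $\Delta$. Every edit distance is $(\delta,\delta n^2)$-stable.

**Theorem 4.1.** *Let $f$ be $(\eta,\Delta)$-stable, where $0<\eta<1$, and let $w\ge Cn^3$. Suppose every similarity function admits a $p$-pass, $S$-word $(c,\Delta)$-approximation of $f$. Then a $(c,(c+2)\Delta)$-approximation can be computed, with probability at least $0.9$, from the subgraph induced by at most $2^{O(pS/\eta)}$ uniformly random nodes.*

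Neighborhood queries have two advantages over sampling: they find rare nodes, and they give exact counts. We remove both by replacing a few nodes with groups of decoys of random sizes. The algorithm then cannot distinguish the graph from a blow-up of a sample. The proof is in Appendix B.5.

Recall that a graph property is *testable* if, for every $\delta$, constantly many pair queries distinguish graphs having it from graphs at distance at least $\delta n^2$.

**Corollary 4.2.** *Let $w=w(n)\ge Cn^3$. A graph property is testable if and only if, for every $\delta>0$ and every similarity function, its edit distance can be estimated within $\delta n^2$ using numbers of passes and words bounded in terms of $\delta$ alone.*

*Proof.* Theorem 4.1 turns such estimators into testers. Conversely, the distance to a testable property can be estimated within $\delta n^2$ using constantly many pair queries (Fischer & Newman, 2007). Each query takes one pass. □

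The exponential in Theorem 4.1 is necessary. Choose independent uniform nodes $z_1,\dots,z_t$, and call a node's adjacency vector to them its *signature*. Let $f_t(G)$ be the entropy of the signature of a uniform node, averaged over $z_1,\dots,z_t$ and divided by $t$.

**Theorem 4.3.** *There is an absolute constant $\eta>0$ such that every $f_t$ is $(\eta,0.05)$-stable. For $t\ge20$, $n$ large in terms of $t$, and $w\ge Cn^3$, two passes give a $(1,0.05)$-approximation of $f_t$ using $O(t)$ words. For some similarity function, one pass requires $\Omega(2^{t/20})$ words.*

The proof is in Appendix B.6.

## 5 OTHER FORBIDDEN SUBGRAPHS

**Theorem 5.1.** *Fix $c\ge1$, $p\ge1$, and one of the following properties:*

- *(a) having no copy of $H$, where $H$ is not bipartite;*
- *(b) having no induced copy of $H$, where $H$ has at least three nodes and neither $H$ nor its complement is $P_3$, $P_4$ or $C_4$.*

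*Let $\delta$ be sufficiently small, $n$ large in terms of $\delta$, and $w\ge Cn^3$. For some similarity function, a $p$-pass $(c,\delta n^2)$-approximation of the edit distance requires $(1/\delta)^{\Omega(\log(1/\delta))}$ words. The implied constant depends on $H$, $c$ and $p$.*

If $H$ is bipartite and has an edge, then $H$-free graphs have $o(n^2)$ edges by the Kővári–Sós–Turán theorem. The distance is therefore $|E|-o(n^2)$, and $O(1/\delta^2)$ sampled pairs estimate it in one pass for large $n$. So part (a) gives a dichotomy.

Testing lower bounds alone do not imply this theorem. A graph at distance $\delta n^2$ from triangle-freeness has at least $\delta n^2$ edges in triangles. Hence two passes find a triangle using $O(1/\delta)$ words: sample pairs, then look for a common neighbor. Theorem 5.1 shows that estimating the distance is much harder.

The hard graph nests independently labeled Behrend graphs and adds light noise. Each round of queries lets the algorithm descend only a bounded number of levels, while the answer is hidden at the bottom. This is where preservation of rounds is essential. The proof is in Appendix B.7.

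## A MATH TOOLS

We use the standard Chernoff bound and the following facts.

**Lemma A.1** (Hoeffding). *Let $X$ be a sum of $m$ independent variables in $[-b,b]$, or of $m$ samples without replacement from a population in that interval. Then $\mathbb P[|X-\mathbb EX|\ge t]\le2\exp(-t^2/(2mb^2))$.*

**Lemma A.2** (Lindsey). *If $A$ is an $M\times M$ sign matrix with orthogonal rows and $|\phi|,|\phi'|\le1$, then $|\mathbb E_{y,y'}\phi(y)A_{yy'}\phi'(y')|\le M^{-1/2}$.*

**Lemma A.3** (Bogdanov et al., 2002). *There is $\zeta>0$ such that, for all large $N$, some $100N\times N$ matrix over $\mathbb F_2$ has three ones per row, $O(1)$ ones per column, and every set of at most $\zeta N$ rows linearly independent.*

**Lemma A.4** (Dirac's extension of Mantel's theorem). *A graph on $m\ge4$ nodes in which no two triangles share an edge has at most $m^2/4$ edges.*

**Lemma A.5** (Behrend; see Alon, 2002). *For fixed $h$ and large $N$, there is $B\subseteq\{1,\dots,\lfloor N/h\rfloor\}$ with $|B|\ge Ne^{-O(\sqrt{\log N})}$ and the following property. If $j\le h$ and $b_1+\dots+b_j=jb$, with all terms in $B$, then $b_1=\dots=b_j=b$.*

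## B DELAYED PROOFS

### B.1 PROOF OF LEMMA 2.3

**Sparse case.** Put $T=T(a)$. The support of $a$ has at least $|T|/2$ edges and maximum degree at most $d$. Greedy selection gives an induced matching in this support with at least $|T|/(4d^2)$ edges. Some division of the blocks into two sides separates at least half of those edges. Keep the $m\ge|T|/(8d^2)$ separated edges.

Integrate out the coordinates outside $T$. By density, the integral becomes

$$2^{\theta w|T|}\,\mathbb E\Big[\chi_a\prod_j f_j(x_{T\cap V_j})\Big],\qquad|f_j|\le1,$$

where $x_T$ is uniform. Fix all coordinates except the $2m$ matching endpoints. Apart from factors depending on one side only, what remains is

$$\psi\Big(\sum_ea_e\langle y_e,y'_e\rangle\Big).$$

This is a sign matrix of order $2^{wm}$ with orthogonal rows. Lemma A.2 bounds the expectation by $2^{-wm/2}\le2^{-2\theta w|T|}$, as required.

**Dense case.** Take a pair $uv$ in the support of $a$, with $u\in V_i$ and $v\in V_j$. Fix all other players' inputs, absorbing their tests into $\phi_i$ and $\phi_j$.

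Let $M=\lfloor2^{7w/8}\rfloor$. We use only that each value of $x_u$ or $x_v$ has mass at most $1/M$. By adding mass and shrinking $\phi_i,\phi_j$, we may assume both measures have mass one. Each is then a mixture of uniform distributions on $M$ points with distinct values in its distinguished coordinate. By convexity, it suffices to treat those distributions and sign-valued $\phi_i,\phi_j$.

There are at most $n^22^{n^2}2^{2M(nw+1)}$ choices of the pair, the tests between the two blocks, the points and the signs. For each choice, condition on all functions except $g_{uv}$. The integral is then an average of $M^2$ independent uniform signs. Its magnitude exceeds $2^{-w/8}$ with probability at most $2\exp(-2^{-w/4}M^2/2)$. Since $2^{-w/4}M\gg nw$, a union bound shows that one choice of functions works everywhere.

**Proof of (2).** Take $\phi_j$ to be the sign of $\mathbb E[\chi_a\mid x^j]$, and the other $\phi_i$ to be one. In the dense case, the sum is at most $2^{n^2-w/8}$. In the sparse case, at most $(nq^d)^m$ vectors $a$ have $|T(a)|=m$, so the sum is at most $\sum_{m\ge2}(nq^d2^{-\theta w})^m$. Both bounds are at most $n^{-5}$. □

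### B.2 PROOF OF LEMMA 2.4

By (2) and Markov's inequality, $\sum_{a\ne0}|\mathbb E[\chi_a\mid x^j]|\le1/2$ except with probability $2n^{-5}$. Identity (1) then gives the first conclusion for all $I$ and $i$.

In the dense case, conditioning multiplies probabilities by at most $2^{n^2+1}\le2^{\theta w/(2k)}$. This gives the second conclusion.

Now consider the sparse case, and put $B=nq^d$. For nonempty $J\subseteq U_i$ and $y\in\Lambda^J$, define a measure on the remaining coordinates of $U_i$ by

$$\nu_{J,y}(\cdot)=2^{(1-\gamma_i)w|J|}\,\nu_i(x_J=y,\ \cdot\,).$$

It is $\gamma_i$-dense. Let $\Sigma_{J,y}(x^j)=\sum_a|\int\chi_a\,d\nu_{J,y}|$, where $a$ ranges over all vectors supported on tests between $U_j$ and $U_i\setminus J$.

At most $d|J|$ tests of $F_i$ touch $J$. Dropping them and applying (1) and the first conclusion gives, for every $I$,

$$\nu_i(x_J=y\mid\text{pass }F_i)\le2q^{d|J|}\,2^{-(1-\gamma_i)w|J|}\,\Sigma_{J,y}(x^j).\tag{3}$$

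The terms with $|T(a)|\le4|J|/\theta$ contribute at most $2B^{4|J|/\theta}$ to $\Sigma_{J,y}$. Sum the other terms over all $i$, $J$ and $y$. By Lemma 2.3 and $B\le2^{\theta w/2}$, the expectation of this sum is at most

$$\sum_{l\ge1}(n2^w)^l\sum_{m>4l/\theta}(B2^{-\theta w})^m\le2\sum_{l\ge1}(n2^{-w})^l\le n^{-5}.$$

So the sum is at most one except with probability $n^{-5}$. In that event, (3) is at most $B^{6|J|/\theta}2^{-(1-\gamma_i)w|J|}$. Finally, $w\ge Ckd^5\log n$ gives $B^{6/\theta}\le2^{\theta w/(2k)}$. □

### B.3 PROOF OF THEOREM 2.1

**Realizing the graph.** Let $\mu_G$ be uniform on the inputs that pass all tests of $G$. In the dense case, these inputs are exactly the realizations of $G$. They exist by (1) and (2), applied to uniform measures.

In the sparse case, consider a nonadjacent cross pair $uv$. Given all other objects, $x_v$ is uniform on a subspace of dimension at least $t-d$. It therefore lies in the span of the objects of $u$'s neighbors with probability at most $q^{2d-t}\le1/q$. If it does not, resampling $x_u$ makes $\langle x_u,x_v\rangle$ uniform. Thus $\mu_G$ realizes $G$ except with probability $n^2/q\le n^{-2}$.

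It suffices to simulate $\mathcal A$ on $\mu_G$. We may assume $kp\le n$, since otherwise we can query all of the first $k-1$ blocks and learn $G$.

**Invariants.** Let $\mathcal R$ be the product of the $X_i$, together with the fixed values. Until an abort, two statements hold.

1. Every input in $\mathcal R$ produces the recorded messages and passes all tests touching fixed nodes.
2. The uniform measure on $X_i$ is $\gamma_i$-dense, where $\gamma_i=\theta/2+m_i\theta/(2k)$. Here $m_i\le k-1$ counts the turns since player $i$ last spoke, or since the start.

The first follows from the construction. Maximality of $I$ restores $\theta/2$-density for the speaker, and step 5 maintains the second statement for the other players.

**Accuracy.** Consider an ideal process that draws $x\sim\mu_G$ once and always selects the part containing $x^j$. Step 5 deletes only inputs outside the support of $\mu_G$. Hence, given a history, $x$ is uniform on $\mathcal R$ conditioned on the tests between free nodes.

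By (1) and (2), the marginal of $x^j$ is within $O(n^{-5})$ of uniform on $X_j$. The ideal and simulated turns can therefore be coupled except with that probability. Lemma 2.4 bounds the abort probability by $3n^{-5}$. It applies although $I$ depends on $x^j$, because it covers all $I$ simultaneously. Over $kp\le n$ turns, the error is $O(n^{-4})$. The last turn makes no queries, so there are $kp-1$ rounds.

**Queries.** The potential

$$D=\sum_i\big(w|U_i|-\log|X_i|\big)$$

starts at zero and is never negative. Let $X'$ be the chosen message class, and let $Y$ be its remainder just before the chosen part was removed. Steps 1–4 change $D$ by at most

$$\log\frac{|X_j|}{|X'|}+\log\frac{|X'|}{|Y|}-\frac{\theta w|I|}{2}.$$

The first term has expectation at most $Sw$, since there are at most $2^{Sw}$ messages. The second has expectation at most $2$, because $\mathbb P[|Y|\le\alpha|X'|]\le\alpha$ for every $\alpha>0$.

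Step 5 adds at most $|I|(d\log q+k)\le\theta w|I|/4$, and adds nothing if it aborts. Summing over turns, the expected number of queries is at most

$$\frac{4kp(Sw+2)}{\theta w}=O(kpS/\theta).\qquad\square$$

### B.4 PROOF OF THEOREM 3.1

We start with a base graph having bounded degree and boundedly many blocks. We expand each node into a clique or independent set whose members all carry its object, and pad with isolated nodes. Identifiers specify these groups. An algorithm for the expanded graph gives one for the base graph with the same space and passes, so the sparse case of Theorem 2.1 applies.

Expanding every node into an $m$-clique multiplies $\mathrm{OPT}$ by exactly $m^2$. For the upper bound, expand an optimal clustering. For the lower bound, restrict a clustering to one random representative per group. We may assume that $N$ below is large, since otherwise $S\ge1$ proves the claim.

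**Part 1.** Put $r=\lfloor n/2\rfloor$, $m=\lfloor2\Delta/r\rfloor+1$ and $N=\lfloor r/m\rfloor$. The base has $N$ nodes in $V_1$, one node in $V_2$, and at most one edge. Expand the nodes of $V_1$ into $m$-cliques and the last node into $r$ independent nodes.

Without the edge, $\mathrm{OPT}=0$. With it, there are $m\binom r2$ induced three-node paths, and each pair lies in at most $r-1$ of them. So $\mathrm{OPT}\ge mr/2>\Delta$. The simulator queries only $V_1$, and needs $\Omega(N)$ queries to detect a uniformly placed edge.

**Part 2.** Take $N$ disjoint triples $(a_i,s_i,b_i)$. Every $a_is_i$ is an edge, and at most one $s_ib_i$ is an edge. Expand into cliques of size $m=\lfloor\sqrt\Delta\rfloor+1$, with $N=\lfloor n/(3m)\rfloor$. The optimum is $0$ or $m^2>\Delta$. Detecting the extra edge takes $\Omega(N)$ queries.

**Part 3.** Take the matrix $A$ of Lemma A.3 and consider $Ay=b$. Draw $b$ uniformly from either the image of $A$ or the whole space. Any $\zeta N$ adaptive queries to $b$ have the same distribution in both cases. In the second case, every assignment violates at least a quarter of the equations with probability $1-o(1)$, by Lemma A.1 and a union bound.

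We first build an exact cover instance, using the rings of Garey & Johnson (1979). For each occurrence of a variable $y$ in an equation $e$, create two *tips* $(e,y,0)$ and $(e,y,1)$. If $y$ occurs in $e_1,\dots,e_l$, create a cyclic ring $z_1,\dots,z_{2l}$ with triples

$$\{z_{2i-1},z_{2i},(e_i,y,0)\},\qquad\{z_{2i},z_{2i+1},(e_i,y,1)\}.$$

An exact cover of a ring leaves precisely the tips of one value, which we assign to $y$. For each equation, add the four triples of tips that correspond to its satisfying assignments. Index them by their first two values.

Next, replace each triple $\{\alpha_0,\alpha_1,\alpha_2\}$ by a gadget with nine new nodes $r_i,s_i,t_i$, for $i\in\mathbb Z_3$. Its edges are those of

- the *off* triangles $\{r_i,s_i,t_i\}$;
- the *on* triangles $\{r_0,r_1,r_2\}$ and $\{\alpha_i,s_i,t_{i+1}\}$.

These are the only triangles, and no two share an edge. Each new node is in one triangle of each kind, and these intersections connect all seven triangles. Thus a node-disjoint packing that covers all nine nodes uses exactly the on triangles or exactly the off triangles.

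The resulting graph $G_b$ has $n'=\Theta(N)$ nodes and $m'=\Theta(N)$ edges, both independent of $b$. Each neighborhood depends on at most one bit of $b$. The union of all the $G_b$ has bounded degree, so one partition into $O(1)$ blocks serves them all.

If the equations are satisfiable, $G_b$ has a partition into triangles. Conversely, suppose a triangle packing misses $u$ nodes. Discard every equation for which a node is missed in its gadgets, or in the rings, tips or gadgets of its variables. This discards $O(u)$ equations. In each remaining equation, the three tips left by the rings must form one of its triples. So the equation is satisfied. For uniform $b$, it follows that every packing misses $\Omega(N)$ nodes with probability $1-o(1)$.

A clustering has cost

$$m'-\sum_K\Big(2e(K)-\binom{|K|}{2}\Big),$$

where $e(K)$ counts the edges inside cluster $K$. The summand equals $|K|$ for a triangle. For every other cluster it is at most $|K|/2$, by Lemma A.4 and inspection of sizes up to three. Hence the optimum is $m'-n'$ in the first case and at least $m'-n'+\Omega(N)$ in the second.

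Finally, expand into $m$-cliques, where $m=\lceil C(1+\Delta/n)\rceil$ and $N=\Theta(n/m)$. Both optima are $O(nm)$. Their difference is $\Omega(nm)$ and exceeds $2\Delta$. For a small enough absolute $c_0>1$, a $(c_0,\Delta)$-approximation distinguishes the cases. Therefore $pS=\Omega(N)$. □

### B.5 PROOF OF THEOREM 4.1

Split $V$ equitably into $k=\lceil1/\eta\rceil$ blocks. Ignoring edges inside blocks changes at most $\eta n^2/2$ pairs. Theorem 2.1 gives an algorithm that makes $Q=O(pS/\eta)$ neighborhood queries and approximates $f$ on this modified graph with probability $0.97$. We may assume that it makes exactly $Q\ge1/\eta$ distinct queries.

Put

$$L=\lceil CQ2^Q\rceil,\qquad\zeta=\frac{\eta}{CL^2},\qquad s=\lceil CQ/\zeta^2\rceil=2^{O(Q)}.$$

If $n<Cs/\eta$, sample every node. Otherwise, choose a multiple $n_0$ of $s$ such that $n_1=n-n_0$ lies in $[\eta n/4,\eta n/2]$. Choose a uniform set of $n_0$ *real* vertices, and condition on it.

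**Two experiments.** Form $\Gamma$ from the graph on the real vertices by adding $L$ *decoys*. Each pair involving a decoy is an edge independently with probability $1/2$. Give the decoys weights $m=(m_1,\dots,m_L)$, uniform among nonnegative integer vectors with sum $n_1$.

In the first experiment, each real vertex has weight one. In the second, a uniform set $U$ of $s$ real vertices receives weight $n_0/s$ each, and the others receive zero. In both, blow up $\Gamma$ according to the weights, label the $n$ nodes randomly, and run the query algorithm.

Up to isomorphism, the first graph differs from $G$ in at most $\eta n^2/2$ pairs. So, with probability $0.97$, its output plus $\Delta$ is a $(c,(c+2)\Delta)$-approximation of $f(G)$. The second experiment needs only $G[U]$. It remains to show that their answer distributions are within $0.04$. Fix the algorithm's random string.

**Good executions.** Let $\mathbf u=(u_1,\dots,u_Q)$ list the vertices of $\Gamma$ whose copies are queried. Adjacency to $\mathbf u$ divides $\Gamma$ into at most $2^Q$ *cells*. Call $\mathbf u$ good if each cell containing a real vertex also contains a decoy outside $\mathbf u$.

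In the first experiment, $\mathbf u$ is good with probability at least $0.99$. To see this, condition on the weights and labels, and expose $\Gamma$ as it is queried. Each newly queried vertex has fresh fair adjacency bits to all unqueried decoys. Supplement these with dummy bits so that each decoy receives $Q$ independent fair bits. By a Chernoff bound, with probability $0.99$ every pattern occurs more than $Q$ times. Every pattern then occurs at an unqueried decoy.

Call $m$ good if every $m_l\ge\zeta n$. Any value of $m_l$ has probability at most $L/n_1$. So $m$ fails to be good with probability at most $L^2(\zeta n+1)/n_1\le0.01$.

**Comparing probabilities.** Fix $\Gamma$, a good sequence $\mathbf u$ with no repeated real vertex, and the answers $\mathbf r$. The answers determine the queried labels and the number of labels in each cell. Let $t_v$ be the multiplicity of $v$ in $\mathbf u$. Given weights $\omega$, counting labelings shows that $(\mathbf u,\mathbf r)$ has probability

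$$\kappa\cdot\prod_v(\omega_v)_{t_v}\cdot\mathbb 1\{\text{the cell weights agree with }\mathbf r\}.\tag{4}$$

Here $(\cdot)_t$ is the falling factorial, and $\kappa$ does not depend on $\omega$. Indeed, we first assign the queried labels, and then assign the remaining labels arbitrarily within their cells.

Suppose $\mathbf u$ has $t$ real vertices. They contribute a factor of one to (4) in the first experiment. In the second, they contribute $(n_0/s)^t$ if $U$ contains them, and

$$(n_0/s)^t\,\mathbb P[U\text{ contains them}]\ge(1-Q/s)^Q\ge0.99.$$

Condition on this event. By Lemma A.1, with probability at least $0.99$, the real weight of every cell differs between the experiments by at most $\zeta n$. The forced vertices affect these weights by only $O(Qn/s)$.

For such a set $U$, cancel each difference by changing the weight of one unqueried decoy in that cell. The changes sum to zero. This translation maps good vectors $m$ injectively to valid weight vectors. It preserves their probabilities, the cell weights, and the decoy factors in (4).

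Thus the second experiment gives $(\mathbf u,\mathbf r)$ at least $0.98$ times its probability in the first experiment restricted to good $m$. Good executions have probability at least $0.98$. Summing over them and averaging over $\Gamma$ bounds the total variation distance by $1-0.98^2<0.04$. □

### B.6 PROOF OF THEOREM 4.3

**Stability.** For binary random vectors, the entropies of $X$ and $X'$ differ by at most the sum of the entropies of the bits $X_i\oplus X'_i$. By concavity, editing at most $\eta n^2$ pairs changes $f_t$ by at most the binary entropy of $2\eta$, for $\eta\le1/4$. This is below $0.05$ for a small absolute $\eta$.

**Two passes.** In the first pass, sample $z_1,\dots,z_t$ and one more independent node $v$. In the second, count the number $m$ of nodes with the signature of $v$. Then $Y=t^{-1}\log(n/m)$ has mean $f_t$. There are at most $2^t$ signatures, so $\mathbb P[Y>1+y]\le2^{-ty}$ and $Y$ has bounded variance. Average constantly many independent copies and add $0.025$.

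**One pass.** Take two nearly equal blocks. In the first distribution, every cross pair is an edge independently with probability $1/2$. In the second, draw $M=2^{\lfloor t/10\rfloor}$ uniform subsets of $V_2$. Each node of $V_1$ independently chooses one as its neighborhood.

Let $n\to\infty$. In the first distribution, signatures within a block are nearly uniform on the coordinates from the other block. Hence $f_t\ge1/2-o(1)$ with high probability. In the second, conditioning on the block gives

$$f_t\le\frac1t+\frac12\cdot\frac1{10}+\frac12\cdot\frac12+o(1)\le0.35+o(1).$$

A $(1,0.05)$-approximation distinguishes these cases. The simulator queries only $V_1$, in one round. Its $Q$ answers have the same distribution in both cases unless two queried nodes make the same choice, which has probability at most $Q^2/M$. Therefore $S=\Omega(\sqrt M)$. □

### B.7 PROOF OF THEOREM 5.1

We first choose a template $K$ on $\{0,\dots,h-1\}$. In case (a), let $K$ be the core of $H$, that is, a smallest subgraph to which $H$ maps homomorphically. It is not bipartite, and each of its endomorphisms is an automorphism.

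In case (b), either $H=C_5$, which is a core, or one of $H$ and its complement contains a triangle. Complementing the similarity function if necessary, assume $H=C_5$ or $H$ contains a triangle. Put $K=H$. Whenever $K$ is a core, number its nodes so that $0,1,\dots,\ell-1$ is an odd cycle.

#### B.7.1 The construction

Let $N$ be a large prime, take $B$ from Lemma A.5, and write $|B|=\beta N$. A *line* is a tuple $(x+ib)_{0\le i<h}$ with $x\in\mathbb Z_N$ and $b\in B$. There are $\beta N^2$ lines. Specifying one coordinate leaves at most $N$ lines, and specifying two leaves at most one.

Suppose values are given in coordinates $i_1<\dots<i_l$, and each cyclically consecutive pair lies on a line. The steps of these lines satisfy

$$\sum_{a<l}(i_{a+1}-i_a)b_a\equiv(i_l-i_1)b\pmod N.$$

Both sides lie strictly between $0$ and $N$. By Lemma A.5 the steps are equal, so all these lines coincide.

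Put $R=hp$ and $r=2R+2$. An *address* is a sequence of at most $r$ lines, and a *leaf* is an address of length $r$. Take blocks $V_0,\dots,V_{h-1}$ of size $N^{r+1}$. Independently, each node receives a uniform *label* in $\mathbb Z_N$ at every non-leaf address and a uniform *bit* at every leaf.

Every node belongs to the empty address. A node of $V_i$ belongs to the child $(\tau,L)$ if it belongs to $\tau$ and its label at $\tau$ is $L_i$. Two nodes of different blocks share at most one address of each length.

For $z\in\{0,1\}$, define $G_z$ as follows. Nodes $u\in V_i$ and $v\in V_j$ are adjacent when $ij\in E(K)$ and they share a leaf at which their bits sum to $z$ modulo two.

**The case $z=1$.** Apply the property of lines at each level. It shows that a cycle whose blocks occur in increasing order lies within one leaf. Its bits alternate, so its length is even. In particular, $G_1$ has no triangle.

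If $K$ is a core, there is also no homomorphism $K\to G_1$. Composing one with the block map would give an automorphism of $K$, and hence an odd cycle through $V_0,\dots,V_{\ell-1}$ in order. Thus, in all cases, every blow-up of $G_1$ is $H$-free.

**The case $z=0$.** With probability $1-o(1)$, every leaf contains at least $N/4$ nodes with bit zero from each block. These nodes induce a blow-up of $K$. Destroying its copies of $H$ takes $\Omega(N^2)$ edits of cross pairs. This follows by averaging over copies respecting a fixed homomorphism $H\to K$ in case (a), and over transversals in case (b).

Different leaves have disjoint sets of cross pairs, and there are $(\beta N^2)^r$ leaves. So an $\Omega(\beta^r)$ fraction of all pairs must be edited. The same argument applies to nearly equal blow-ups.

**Noise.** Flip each cross pair of $G_z$ independently with probability $\rho=a\beta^r$, where $a>0$ is small in terms of $H$ and $c$. Then blow up nearly equally to $n$ nodes. With probability $1-o(1)$, the distance is $O(\rho n^2)$ for $z=1$ and $\Omega(\beta^rn^2)$ for $z=0$. A $(c,\rho n^2)$-approximation therefore determines $z$.

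We have $\rho\ge e^{-O(\sqrt{\log N})}$. So we can choose $N=\exp(\Theta(\log^2(1/\delta)))$ with $\rho\ge\delta$. A query to the blow-up takes one query to the noisy graph. By Theorem 2.1, it suffices to show that $Q\le N^{1/10}$ queries in $R$ rounds cannot determine $z$. We may assume the query algorithm is deterministic.

#### B.7.2 Queried nodes stay apart

With probability $1-o(1)$, any two nodes share at most $N\log^rN$ addresses of each length. Only pairs in one block need an argument. Call a shared non-leaf address a *coincidence* if their labels there agree. Every shared nonempty address is one of at most $N$ shared children of a coincidence. Each such non-leaf child is independently a coincidence with probability $1/N$. More than $\log N$ of them are coincidences with probability $N^{-\omega(1)}$, so a union bound proves the claim.

We next show that, with probability $1-o(1)$, after each round $j$ no three queried nodes share an address of length $2j$.

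Assume this holds after round $j-1$. Condition on $z$, the answers so far, all labels and bits of queried nodes, and everyone's labels at addresses of length less than $2j-2$. The unqueried nodes remain independent. For each of them, the remaining data are also independent across the subtrees rooted at length $2j-2$. This is because each observed pair depends on at most one subtree.

A subtree contains at most two queried nodes. Its data at an unqueried node are therefore conditioned on at most two noisy bits, each of likelihood at least $\rho$. Hence that node belongs to any given address of length $2j$ with probability at most $\rho^{-2}N^{-2}$.

Now take a triple containing a node newly queried in round $j$, and condition on the data of the other two. If those two share at most $N\log^rN$ addresses of length $2j$, the triple shares one with probability at most $N^{-1+o(1)}$. There are at most $Q^3$ triples and constantly many rounds, which proves the assertion.

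#### B.7.3 Comparing the transcripts

Extend the final transcript to include

- everyone's labels at addresses of length less than $2R$;
- all labels, but not the bits, of queried nodes;
- for each queried cross pair $u,u'$ sharing a leaf, the sum $\pi_{uu'}$ of their two bits there and $z$.

Consider a transcript in which no three queried nodes share an address of length $2R$. Up to a factor independent of $z$, its probability is a product over addresses $\tau$ of length $2R$. The factor for $\tau$ is the probability, given the revealed labels, of the observed pairs and parity inside $\tau$.

This factor is independent of $z$ unless $\tau$ contains a queried cross pair sharing a leaf. In every other case, flipping all bits of the queried nodes below $\tau$ exchanges the two values of $z$.

Suppose $u,u'$ is such a pair. The parity $\pi_{uu'}$ is uniform and determines the distribution of the pair $uu'$, for either $z$. Given this parity, the other nodes $v$ of $\tau$ have independent adjacency patterns to $u,u'$. Indeed, they are independent given all bits of $u,u'$. Since $v$'s own bits are uniform, its pattern distribution $P_v^z$ depends on those bits only through their sum at the common leaf.

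The distributions $P_v^0$ and $P_v^1$ differ only through the event that $v$ belongs to that leaf, which has probability $N^{-2}$. Every possible pattern has probability at least $\rho^2$. Thus $\ln(P_v^0/P_v^1)$ has magnitude at most $\epsilon=\rho^{-2}N^{-2}$. Under $z=0$, its mean is at most

$$\sum_{y}\frac{(P_v^0(y)-P_v^1(y))^2}{P_v^1(y)}\le\epsilon^2.$$

With probability $1-o(1)$, every address of length $2R$ contains $O(N^3)$ nodes. For a fixed pair $u,u'$, Lemma A.1 then shows that the sum of these logarithms exceeds $N^{-1/3}$ with probability at most $\exp(-N^{1/3-o(1)})$. This sum is defined without reference to the algorithm. A union bound therefore covers all pairs, including those chosen adaptively.

Consequently, under $z=0$, with probability $1-o(1)$ the likelihood ratio of the extended transcript is at most

$$\exp(Q^2N^{-1/3})=1+o(1).$$

The two transcript distributions have total variation distance $o(1)$. Hence the algorithm cannot determine $z$, and Theorem 2.1 gives

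$$S=\Omega(N^{1/10})=(1/\delta)^{\Omega(\log(1/\delta))}.\qquad\square$$
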